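# ROBUSTNESS, HELLINGER NEIGHBORHOODS OF UNKNOWN RADIUS, AND MOMENT RESTRICTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies estimation under finitely many moment restrictions when an iid sample comes from a law within Hellinger distance $\varepsilon$ of the model. For $\varepsilon=r/\sqrt n$, Kitamura, Otsu, and Evdokimov (2013) obtained the minimax mean squared error $(n^{-1}+4\varepsilon^2)B^*$, where $B^*$ is the efficiency bound. I show that this is the local asymptotic minimax risk, among all estimators and over the entire ball, whatever the rate at which $\varepsilon\to0$. One estimator attains it without knowledge of $\varepsilon$. Besides standard identification conditions and a compact parameter space, attainment requires moment functions that are mean-square continuous, have bounded variance, and obey a known tail bound $w$ with $t^2w(t)\to0$. If the tail bound is known only up to a constant, attainment is uniform over the radii below any prescribed null sequence. The condition on $w$ is sharp. When it fails, no estimator of a mean attains the bound for the untruncated mean squared error throughout the corresponding class, even if only the radii $r/\sqrt n$ are considered.

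*Keywords:* Adaptive Estimation, Hellinger Distance, Moment Restrictions, Robust Estimation.

*JEL Classification Number:* C14.

## 1. Introduction

Let $g:\mathcal X\times\Theta\to\mathbb R^m$ be a known function, with $\Theta\subset\mathbb R^p$. Suppose that a parameter $\theta_0$ and a baseline law $P_0$ satisfy

$$\int g(x,\theta_0)\,dP_0=0.\tag{1.1}$$

The sample $x_1,\dots,x_n$ is drawn from another law $Q$, at Hellinger distance at most $\varepsilon$ from $P_0$. The target is a scalar $\tau(\theta_0)$, whose semiparametric variance bound is denoted by $B^*$.

Kitamura, Otsu, and Evdokimov (2013), henceforth KOE, carried the parametric robustness theory of Beran (1977) and Rieder (1994) over to (1.1). Their main result, Theorem 3.2, takes $\varepsilon=r/\sqrt n$ with $r$ fixed. It states that the maximal truncated mean squared error (MSE) of a Fisher consistent and regular estimator is asymptotically at least

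$$\left(\frac1n+4\varepsilon^2\right)B^*,\tag{1.2}$$

and that the minimum Hellinger distance estimator (MHDE) attains this value. The moment function is assumed to be smooth, with four moments near $\theta_0$.

That theorem limits the perturbation in two ways. First, $Q$ must itself obey a moment bound, which excludes large outliers. KOE's proof does reach the entire ball for a trimmed MHDE, but the untrimmed estimator fails there. Second, a ball of radius $r/\sqrt n$ allows only a bounded expected number of gross errors in the sample. In practice the radius is unknown and need not be related to $n$. Once it is large relative to the reciprocal of the trimming level, the trimmed MHDE fails too. Section 4 exhibits both failures.

This paper asks when a single estimator can attain (1.2), including its constant, at all small radii. The answer depends on a prior bound $w(t)$ for the probability, under $P_0$ alone, that $|g|$ exceeds $t$.

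If $t^2w(t)\to0$, such an estimator exists. It is a two-step GMM estimator in which each moment vector is shortened to a length determined by its rank in the sample. Under Assumption 3.1 below, its maximal untruncated MSE over the entire ball is asymptotic to (1.2) as $n\to\infty$ and $\varepsilon\to0$, with no relation between the two. No estimator does better in the local minimax sense. The function $g$ may be discontinuous in $\theta$, and no moment of order above two is needed.

If $t^2w(t)\not\to0$, no such estimator exists even for a mean. In particular, finite variance is enough for efficiency, but not for attaining (1.2) at all the radii $r/\sqrt n$ at once.

Work following KOE has mostly kept the perturbation on the scale of the sampling error. Antoine and Dovonon (2021) obtain KOE's local properties for an exponentially tilted variant of the MHDE. Armstrong and Kolesár (2021) bound the efficiency of arbitrary confidence intervals under local misspecification, and point out that the MHDE has the same local sensitivity as efficient GMM. Bonhomme and Weidner (2022) minimize a local worst-case MSE. Andrews, Li, and Shang (2026) prove a local asymptotic minimax theorem for criteria with a Kullback–Leibler penalty.

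A separate literature treats means with heavy tails or outliers. Catoni (2012) and van Parys and Zwart (2026) obtain sharp deviation constants with estimators tuned to the confidence level, and Devroye, Lerasle, Lugosi, and Oliveira (2016) study when such tuning can be avoided. Oliveira, Orenstein, and Rico (2025) give optimal rates for trimmed means under contamination. Minsker and Ndaoud (2021) and Dalalyan and Minasyan (2022) adapt to an unknown contamination level up to constant factors. To my knowledge, neither the attainment of (1.2) simultaneously over all small radii nor the condition for its possibility has been established before.

## 2. Preliminaries

Write $g_\theta=g(\cdot,\theta)$, which is assumed measurable, $Pf=\int f\,dP$, and $\|f\|_P=(P|f|^2)^{1/2}$. The empirical measure is $\mathbb P_n$, and $E_Q$ is expectation under iid sampling from $Q$. As in KOE,

$$H(P,Q)^2=\int\left(dP^{1/2}-dQ^{1/2}\right)^2,\qquad B_H(P,\varepsilon)=\{Q:H(P,Q)\le\varepsilon\}.$$

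For $y\in\mathbb R^m$ let $[y]_c=y\min\{1,c/|y|\}$, with $[0]_c=0$. This is the projection onto the ball of radius $c$, so it is 1-Lipschitz in $y$.

**Definition 2.1.** *A **tail envelope** is a nonincreasing function $w:[0,\infty)\to(0,1]$ with $w(0)=1$ and $w(t)\to0$. Given $w$, put $\kappa(t)=\sup_{u\ge t}u^2w(u)$.*

The estimator is built from an envelope $w$ and a number $A_n\ge1$. Define the caps

$$c_j=\sup\{t\ge0:2nA_nw(t)\ge j\},\qquad j=1,\dots,n.$$

Let $j(i,\theta)$ be the rank of $|g(x_i,\theta)|$, counted from the largest, with ties broken by index. The capped sample moment is

$$\hat g(\theta)=\frac1n\sum_{i=1}^n[g(x_i,\theta)]_{c_{j(i,\theta)}}.\tag{2.1}$$

Let $\Theta_n$ be the union of those closed cubes of the lattice $n^{-1/2}\mathbb Z^p$ that lie in $\Theta$, and let $V_n$ be the set of their vertices. Let $\bar g:\Theta_n\to\mathbb R^m$ be the multilinear interpolation of the values of $\hat g$ on $V_n$.

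**Definition 2.2.** *Let $\tilde\theta$ minimize $|\hat g|$ over $V_n$, and set*

$$\hat\delta=|\hat g(\tilde\theta)|+n^{-1},\qquad \hat L=\hat\delta^{-1/4},\qquad \hat\Omega=\mathbb P_n[g_{\tilde\theta}]_{\hat L}[g_{\tilde\theta}]_{\hat L}'.$$

*The **rank-capped GMM estimator** $\hat\theta$ is a measurable minimizer of $\bar g(\theta)'\hat\Omega^{-1}\bar g(\theta)$ over $\Theta_n$. If $\Theta_n$ is empty or $\hat\Omega$ is singular, $\hat\theta$ is a fixed element of $\Theta$.*

**Remark 2.1.** At most $2nA_nw(t)$ of the capped vectors in (2.1) are longer than $t$, whatever the data. For $w(t)=\min\{1,t^{-\eta}\}$ the caps are $c_j=(2nA_n/j)^{1/\eta}$. An isolated outlier is therefore cut at a high level and a large group of outliers at a much lower one. Lemma A.2 shows that (2.1) is equivalent to winsorization at a level chosen with knowledge of $\varepsilon$. Comparing empirical tails with a prior bound is also the basis of the filtering method of Diakonikolas et al. (2019).

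**Remark 2.2.** The two-step structure is that of Hansen (1982). The lattice is Le Cam's discretization device (Le Cam and Yang (1990)), and it makes smoothness and entropy conditions on $g$ unnecessary. It has of the order of $n^{p/2}$ points, so the estimator is practical only for small $p$.

## 3. Robust Estimation Theory

Let $\mu(\theta)=P_0g_\theta$ and $\Omega=P_0g_{\theta_0}g_{\theta_0}'$. Given radii $\varepsilon_n\ge0$, put

$$s_n=\left(n^{-1}+4\varepsilon_n^2\right)^{1/2}.$$

**Assumption 3.1.**

**(i):** *$\Theta$ is compact, $\mu$ is continuous, and $\theta_0\in\operatorname{int}\Theta$ is its only zero;*

**(ii):** *$\sup_\theta\|g_\theta\|_{P_0}<\infty$, and $\|g_\theta-g_{\theta_0}\|_{P_0}\to0$ as $\theta\to\theta_0$;*

**(iii):** *$\mu$ is differentiable at $\theta_0$ with Jacobian $G$ of rank $p$, and $\Omega$ is nonsingular;*

**(iv):** *$\tau:\Theta\to\mathbb R^q$ is measurable, bounded, and differentiable at $\theta_0$ with Jacobian $D$.*

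**Assumption 3.2.**

**(i):** *$t^2w(t)\to0$ as $t\to\infty$;*

**(ii):** *for all large $n$, $\sup_\theta P_0(|g_\theta|>t)\le A_nw(t)$ for every $t\ge0$;*

**(iii):** *$\varepsilon_n\to0$ and $A_n\kappa(s_n^{-1/2})\to0$.*

When $A_n$ is constant and (i) holds, every sequence $\varepsilon_n\to0$ satisfies (iii). Neither assumption involves $Q$.

Put $\Sigma=G'\Omega^{-1}G$ and $\Lambda=\Sigma^{-1}G'\Omega^{-1}$. The following quantities enter the analysis but not the estimator:

$$a_n=\max\left\{s_n,\;A_n\kappa(s_n^{-1/2})\right\}^{1/2},\qquad M_n=a_n/s_n,\qquad \psi_n=-\Lambda[g_{\theta_0}]_{M_n}.$$

The first theorem is a linear expansion that holds throughout the ball and in all moments.

**Theorem 3.1.** Let Assumptions 3.1 and 3.2 hold. For every sequence $Q_n$ with $H(Q_n,P_0)=O(s_n)$ and every $k\ge1$,

$$E_{Q_n}\left|\hat\theta-\theta_0-(\mathbb P_n-P_0)\psi_n\right|^k=o(s_n^k).$$

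The constant estimator $\tau(\theta_0)$ has no error at $P_0$. A comparison with all estimators must therefore allow the baseline to vary.

**Definition 3.1.** *Let $\mathcal N(\delta)$ be the set of pairs $(P,\theta)$ with $\theta\in\Theta$, $P\le2P_0$, $H(P,P_0)\le\delta$, and $Pg_\theta=0$. For $q=1$, the maximal MSE of an estimator $T$ is*

$$R_n(T;\varepsilon,\delta)=\sup_{(P,\theta)\in\mathcal N(\delta)}\ \sup_{Q\in B_H(P,\varepsilon)}E_Q\left(T-\tau(\theta)\right)^2.$$

Thus $R_n(T;\varepsilon,0)$ is the maximal MSE over the ball centered at $P_0$. Let $B^*=D\Sigma^{-1}D'$. The main result follows.

**Theorem 3.2.** Let Assumption 3.1 hold with $q=1$, and let $\varepsilon_n\to0$.

**(i):** With the infimum taken over all estimators,

$$\lim_{K\to\infty}\liminf_{n\to\infty}\inf_T\frac{R_n(T;\varepsilon_n,Ks_n)}{n^{-1}+4\varepsilon_n^2}\ge B^*.$$

**(ii):** If Assumption 3.2 also holds, then for every $K\ge0$,

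$$\lim_{n\to\infty}\frac{R_n(\tau(\hat\theta);\varepsilon_n,Ks_n)}{n^{-1}+4\varepsilon_n^2}=B^*.$$

Because $\hat\theta$ does not depend on the radius, part (ii) has a uniform version. Write

$$\Delta_n(\varepsilon)=\left|\frac{R_n(\tau(\hat\theta);\varepsilon,0)}{n^{-1}+4\varepsilon^2}-B^*\right|.$$

**Corollary 3.1.** Let Assumption 3.1 hold with $q=1$. Suppose that $t^2w(t)\to0$ and that, for some $A\ge1$, $\sup_\theta P_0(|g_\theta|>t)\le Aw(t)$ for all $t$.

**(i):** (Known $A$.) Take $A_n=A$. For every $\delta>0$ there are $n_0$ and $\varepsilon_0>0$ such that $\Delta_n(\varepsilon)\le\delta$ for all $n\ge n_0$ and all $\varepsilon\in[0,\varepsilon_0]$.

**(ii):** (Unknown $A$.) Given any $\bar\varepsilon_n\to0$, let $\bar s_n^2=n^{-1}+4\bar\varepsilon_n^2$ and take $A_n=\max\{1,\kappa(\bar s_n^{-1/2})^{-1/2}\}$. Then $\sup_{0\le\varepsilon\le\bar\varepsilon_n}\Delta_n(\varepsilon)\to0$.

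**Remark 3.1.** KOE's Assumption 3.1 implies Assumption 3.1 (i)–(iii) above, by dominated convergence. By Markov's inequality it also implies the tail condition of Corollary 3.1 for

$$w(t)=\frac1{(1+t)^2\log(e+t)},$$

whatever their moment exponent $\eta>2$. Indeed, $\sup_\theta P_0|g_\theta|^2\log(e+|g_\theta|)<\infty$ is enough. Corollary 3.1 (ii) therefore applies to every model that KOE consider, provided $\tau$ is bounded. Boundedness is used because the loss is not truncated.

**Remark 3.2.** The choice $\varepsilon_n=0$ gives semiparametric efficiency, and $\varepsilon_n=r/\sqrt n$ gives KOE's constant $(1+4r^2)B^*$. Corollary 3.1 (i) also covers small neighborhoods that do not shrink. The conclusions are local to $P_0$, and $n_0$ and $\varepsilon_0$ may depend on it.

**Remark 3.3.** The lower bound combines two familiar arguments: the Hájek–Le Cam theorem, and the observation that one data distribution is compatible with two baselines (see Donoho and Liu (1988)). The substance of Theorem 3.2 lies in part (ii).

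The same estimator is optimal for vector targets and for other convex losses.

**Assumption 3.3.** *The loss $\ell:\mathbb R^q\to[0,\infty)$ is convex, even, and bounded by a polynomial.*

Let $\alpha_n=n^{-1/2}/s_n$ and $\nu_n=2\varepsilon_n/s_n$, so that $\alpha_n^2+\nu_n^2=1$. With $\xi\sim N(0,\Sigma^{-1})$, define

$$\rho(\alpha,\nu)=\max_{\beta'\Sigma\beta\le\nu^2}E\,\ell\big(D(\alpha\xi+\beta)\big),$$

$$R_n^\ell(T;K)=\sup_{(P,\theta)\in\mathcal N(Ks_n)}\ \sup_{Q\in B_H(P,\varepsilon_n)}E_Q\,\ell\left(\frac{T-\tau(\theta)}{s_n}\right).$$

**Theorem 3.3.** Let Assumptions 3.1 and 3.3 hold, and let $\varepsilon_n\to0$.

**(i):** $\displaystyle\lim_{K\to\infty}\liminf_{n\to\infty}\Big\{\inf_TR_n^\ell(T;K)-\rho(\alpha_n,\nu_n)\Big\}\ge0$.

**(ii):** If Assumption 3.2 also holds, then $R_n^\ell(\tau(\hat\theta);K)-\rho(\alpha_n,\nu_n)\to0$ for every $K\ge0$.

## 4. Estimation of a Mean

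In this section $g(x,\theta)=x-\theta$, $\Theta=[-1,1]$, and $\tau(\theta)=\theta$. At a law $P$ with mean $\theta_P$ and variance $\sigma_P^2$, the bound is $B^*=\sigma_P^2$.

KOE's trimmed MHDE uses the moment function $(x-\theta)\mathbb I\{|x|+1\le m_n\}$. The value $m_n=\infty$ gives the MHDE itself.

**Proposition 4.1.** Let $P_0$ be uniform on $\{-1,1\}$, and let $T_n$ be the MHDE with trimming level $m_n\le\infty$. Suppose that $\varepsilon_n\to0$, $\liminf\sqrt n\,\varepsilon_n>0$, and $m_n\varepsilon_n\to\infty$. Then there are finitely supported $Q_n\in B_H(P_0,\varepsilon_n)$ with

$$\lim_{b\to\infty}\liminf_{n\to\infty}E_{Q_n}\left[b\wedge(T_n/s_n)^2\right]=\infty.$$

**Remark 4.1.** KOE require $m_n/n^{1/\eta}\to\infty$, so their trimmed estimator misses even the order of (1.2) for null sequences $\varepsilon_n\ge n^{-1/\eta}$. The untrimmed estimator misses it already at $r/\sqrt n$. In their November 2011 manuscript, restriction (3.3) on $Q$ is printed as finiteness of an $\eta$th moment. Proposition 4.1 shows that their Theorem 3.2 (ii) needs this moment to be bounded uniformly in $Q$, which is how their step (A.9) uses it.

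The next theorem shows that Assumption 3.2 (i) cannot be weakened. Fix a tail envelope $w$ and $A\ge1/w(2)$. Let $\mathcal C$ be the class of laws with $|\theta_P|<1$, $0<\sigma_P^2<\infty$, and $\sup_{\theta\in\Theta}P(|x-\theta|>t)\le Aw(t)$ for all $t$. Consider the property

$$\limsup_{n\to\infty}\ \sup_{Q\in B_H(P,r/\sqrt n)}nE_Q(T_n-\theta_P)^2\le(1+4r^2)\sigma_P^2\quad\text{for every }r>0.\tag{4.1}$$

**Theorem 4.1.**

**(i):** An estimator sequence that satisfies (4.1) at every $P\in\mathcal C$ exists if and only if $t^2w(t)\to0$.

**(ii):** If $\limsup t^2w(t)>0$ and $T_n$ satisfies (4.1) at every finitely supported $P\in\mathcal C$, then there is $P^*\in\mathcal C$ with

$$\limsup_{n\to\infty}nE_{P^*}(T_n-\theta_{P^*})^2=\infty.$$

**Remark 4.2.** Taking $w(t)=\min\{1,t^{-2}\}$ shows that no estimator satisfies (4.1) at all laws with finite variance. The failure in (ii) occurs with unperturbed data, for which the sample mean has MSE $\sigma_{P^*}^2/n$. The theorem concerns the actual MSE, and I do not claim it for the truncated criterion.

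**Remark 4.3.** The ceiling $\bar\varepsilon_n$ in Corollary 3.1 (ii) is also unavoidable, by the argument of Bahadur and Savage (1956). With $P_0$ uniform on $\{-1,1\}$, the law $Q_\pi=(1-\pi)P_0+\pi\delta_{1/(2\pi)}$ has mean $1/2$ and lies within $\sqrt{2\pi}$ of $P_0$. It satisfies the tail condition for some $A$. An estimator that is consistent at every $Q_\pi$ has $\liminf E_{Q_{\pi_n}}T_n^2\ge1/4$ for some $\pi_n\to0$, by a diagonal argument.

## 5. Conclusion

Under Assumptions 3.1 and 3.2, the bound $(n^{-1}+4\varepsilon^2)B^*$ describes robust estimation at all vanishing Hellinger radii, and ignorance of the radius has no first-order cost. The estimator needs a prior tail bound that improves on Chebyshev's inequality by a factor tending to zero, however slowly. The example of the mean shows that this requirement cannot be dropped. Dependent data, weak identification, and a growing number of moments are not covered.

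# APPENDIX

## A.1 Proofs of Main Results

**Notation.** Write $s,a,M$ for $s_n,a_n,M_n$, and put

$$g_0=g_{\theta_0},\qquad d(\theta)=\|g_\theta-g_0\|_{P_0},\qquad Z_n=(\mathbb P_n-P_0)[g_0]_M,\qquad |y|_\Omega=(y'\Omega^{-1}y)^{1/2}.$$

Inequalities are asserted for large $n$. The positive constants $c,C,C_k$ do not depend on $n$ or $\theta$. Under Assumption 3.2,

$$a\to0,\qquad s^{-1/2}\le M\le a\sqrt n,\qquad A_n\int_M^\infty w(t)\,dt\le\frac{A_n\kappa(M)}M\le as.\tag{A.1}$$

For a statistic $X$, $\|X\|_k$ is its $L^k$ norm under the sampling law. Write $X_n=O_E(b_n)$ if $\|X_n\|_k=O(b_n)$ for every $k$, and define $o_E$ likewise. By uniform integrability, a sequence that is both $O_E(b_n)$ and $o_p(b_n)$ is $o_E(b_n)$.

### A.1.1. Proof of Theorem 3.1

On the event $\mathcal E_n$ of Lemma A.5, $|\bar g(\hat\theta)|$ is bounded by an $O_E(s)$ variable. By Lemma A.4 (i), so is $|\hat\theta-\theta_0|$. Since $\Theta$ is bounded and $\Pr(\mathcal E_n^c)=O(s^k)$ for every $k$, it follows that $\hat\theta-\theta_0=O_E(s)$.

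The rest is the projection argument of Pakes and Pollard (1989). Let

$$\theta^*=\theta_0-\Lambda Z_n=\theta_0+(\mathbb P_n-P_0)\psi_n.$$

By Lemma A.3, $\theta^*-\theta_0=O_E(s)$, so $\theta^*\in\Theta_n$ with probability tending to one. Lemmas A.4 (ii) and A.5 give

$$|G(\hat\theta-\theta_0)+Z_n|_\Omega\le|G(\theta^*-\theta_0)+Z_n|_\Omega+o_p(s).$$

Both sides are $O_p(s)$. Moreover $G'\Omega^{-1}\{G(\theta^*-\theta_0)+Z_n\}=0$. Squaring and applying the Pythagorean identity yields $|G(\hat\theta-\theta^*)|_\Omega^2=o_p(s^2)$. Thus $\hat\theta-\theta^*$ is both $o_p(s)$ and $O_E(s)$, and hence $o_E(s)$. ∎

### A.1.2. Proof of Theorems 3.2 and 3.3

For $q=1$ and $\ell(z)=z^2$ one has $\rho(\alpha_n,\nu_n)=(\alpha_n^2+\nu_n^2)B^*=B^*$. It is therefore enough to prove Theorem 3.3.

Both parts are proved along subsequences on which $(\alpha_n,\nu_n)\to(\alpha,\nu)$. By continuity, $\rho(\alpha_n,\nu_n)\to\rho(\alpha,\nu)$. Call $\beta\in\mathbb R^p$ *feasible* if $\beta=0$ or $\beta'\Sigma\beta<\nu^2$. Then $\rho(\alpha,\nu)$ is the supremum of $E\ell(D(\alpha\xi+\beta))$ over feasible $\beta$.

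For a feasible $\beta$ and any sufficiently large $L$, the submodel $\Pi_t$ of Lemma A.6 satisfies

$$H(\Pi_{t_n},\Pi_{t_n\pm s\beta})\le\varepsilon_n\quad\text{for large }n,\text{ whenever }t_n=O(s).\tag{A.2}$$

This is trivial for $\beta=0$. Otherwise the left side is $\frac s2(\beta'J_L\beta)^{1/2}+o(s)$, while $\varepsilon_n=s\nu_n/2$.

*Proof of (i).* I use the local asymptotic minimax theorem in the form of van der Vaart (1998, Theorem 8.11). Let $\{\Pi_t\}$ be differentiable in quadratic mean at $0$ with nonsingular information $J$. Let $\lambda\ge0$ have convex, symmetric sublevel sets. Then, for any estimators $T_n$ and $Y_{n,u}=\sqrt n(T_n-\tau(\theta_0))-Du$,

$$\sup_{I\subset\mathbb R^p\text{ finite}}\liminf_{n\to\infty}\max_{u\in I}E_{\Pi_{u/\sqrt n}}\lambda(Y_{n,u})\ge\int\lambda\,dN(0,DJ^{-1}D').\tag{A.3}$$

The inequality persists along subsequences, since passing to one can only raise a lower limit.

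Suppose that (i) is false. Then there are $\delta>0$, estimators $T_n$, constants $K_n\to\infty$, and a subsequence as above, along which

$$R_n^\ell(T_n;K_n)\le\rho(\alpha,\nu)-\delta.\tag{A.4}$$

The functions $\ell_j(z)=\inf_y\{\ell(y)+j|z-y|\}$ are nonnegative, convex, even and Lipschitz, and they increase to $\ell$. Fix $j$, a feasible $\beta$, a large $L$, and a finite set $I$. Define the convex even function

$$\bar\ell(z)=\tfrac12\{\ell_j(z-D\beta)+\ell_j(z+D\beta)\}.$$

For $u\in I$ let $t_\pm=u/\sqrt n\pm s\beta$. For large $n$ both pairs $(\Pi_{t_\pm},\theta_0+t_\pm)$ belong to $\mathcal N(K_ns)$. By (A.2), $\Pi_{u/\sqrt n}$ is within $\varepsilon_n$ of both baselines. Also,

$$\frac{T_n-\tau(\theta_0+t_\pm)}s=\alpha_nY_{n,u}\mp D\beta+o(1),$$

with a nonrandom remainder. Averaging over the two baselines gives

$$R_n^\ell(T_n;K_n)\ge\max_{u\in I}E_{\Pi_{u/\sqrt n}}\bar\ell(\alpha_nY_{n,u})-o(1).$$

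Take $\alpha'\in[0,\alpha)$, or $\alpha'=0$ if $\alpha=0$. A convex even function is nondecreasing along rays from the origin, so $\bar\ell(\alpha_nz)\ge\bar\ell(\alpha'z)$ for large $n$. Apply (A.3) with $\lambda(z)=\bar\ell(\alpha'z)$. By symmetry of the normal law,

$$\liminf R_n^\ell(T_n;K_n)\ge E\,\ell_j\big(D(\alpha'\xi_L+\beta)\big),\qquad \xi_L\sim N(0,J_L^{-1}).$$

Let $L\to\infty$, $\alpha'\to\alpha$ and $j\to\infty$, in that order, and take the supremum over feasible $\beta$. The result contradicts (A.4).

*Proof of (ii).* Take any sequences $(P,\theta)\in\mathcal N(Ks)$ and $Q\in B_H(P,\varepsilon_n)$, with the index $n$ suppressed.

Since $P\le2P_0$, Lemma A.1 (i) gives $|(P-P_0)f|\le3Ks\|f\|_{P_0}$ for square integrable $f$. Hence $\mu(\theta)=-(P-P_0)g_\theta=O(s)$. Assumption 3.1 (i) and (iii) imply $|\mu(\theta)|\ge c|\theta-\theta_0|$ on $\Theta$, so $\theta-\theta_0=O(s)$. Consequently $\|g_\theta-[g_0]_M\|_{P_0}\to0$. Since $\Lambda G=I$,

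$$\theta-\theta_0=\Lambda\mu(\theta)+o(s)=(P-P_0)\psi_n+o(s).\tag{A.5}$$

Theorem 3.1 applies to $Q$. Subtracting (A.5) from its expansion,

$$\frac{\hat\theta-\theta}s=\alpha_n\sqrt n(\mathbb P_n-Q)\psi_n+\beta_n+o_E(1),\qquad \beta_n=\frac{(Q-P)\psi_n}s.$$

Now $\psi_n\to-\Lambda g_0$ in $L^2(P_0)$, and this limit has mean zero and covariance $\Sigma^{-1}$. Also $s\sup|\psi_n|\to0$. By Lemma A.1 (ii), uniformly in $b\ne0$,

$$\|b'\psi_n\|_P=(1+o(1))(b'\Sigma^{-1}b)^{1/2},\qquad \|b'\psi_n\|_Q=(1+o(1))(b'\Sigma^{-1}b)^{1/2}.$$

Lemma A.1 (i) then gives $|b'\beta_n|\le(1+o(1))\nu_n(b'\Sigma^{-1}b)^{1/2}$. The choice $b=\Sigma\beta_n$ shows that $\beta_n'\Sigma\beta_n\le\nu_n^2+o(1)$. Pass to a further subsequence with $\beta_n\to\beta$, so that $\beta'\Sigma\beta\le\nu^2$.

Lemma A.1 (i) also gives $Q\psi_n\to0$, and therefore $\operatorname{Var}_Q\psi_n\to\Sigma^{-1}$. Since $\sup|\psi_n|=o(\sqrt n)$, the Lindeberg theorem shows that $\sqrt n(\mathbb P_n-Q)\psi_n$ converges in law to $\xi$. Thus

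$$\frac{\tau(\hat\theta)-\tau(\theta)}s\xrightarrow{d}D(\alpha\xi+\beta).$$

Assumption 3.1 (iv) implies $|\tau(\cdot)-\tau(\theta_0)|\le C|\cdot-\theta_0|$ on $\Theta$, so the left side is $O_E(1)$. Its expected loss therefore converges to $E\ell(D(\alpha\xi+\beta))\le\rho(\alpha,\nu)$. Choosing $(P,\theta)$ and $Q$ to come within $1/n$ of the supremum proves that $\limsup R_n^\ell(\tau(\hat\theta);K)\le\rho(\alpha,\nu)$.

For the reverse inequality take $P=P_0$ and $Q=\Pi_{s\beta}$ with $\beta$ feasible, as (A.2) permits. Relation (A.5), applied to the pair $(\Pi_{s\beta},\theta_0+s\beta)$, shows that $\beta_n\to\beta$. The expected loss tends to $E\ell(D(\alpha\xi+\beta))$, whose supremum over feasible $\beta$ is $\rho(\alpha,\nu)$. ∎

### A.1.3. Proof of Corollary 3.1

If (i) failed, there would be $n_k\uparrow\infty$ and $\varepsilon_{n_k}\to0$ with $\Delta_{n_k}(\varepsilon_{n_k})>\delta$. Setting $\varepsilon_n=0$ for all other $n$ contradicts Theorem 3.2 (ii).

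In (ii), $A_n\to\infty$, so Assumption 3.2 (ii) holds. Every sequence $\varepsilon_n\le\bar\varepsilon_n$ satisfies $A_n\kappa(s_n^{-1/2})\le A_n\kappa(\bar s_n^{-1/2})\to0$. Hence $\Delta_n(\varepsilon_n)\to0$ along every such sequence. ∎

### A.1.4. Proof of Proposition 4.1

Let $\pi=\varepsilon_n^2/2$, $y=\min\{m_n-1,\varepsilon_n^{-3/2}\}$, and $Q_n=(1-\pi)P_0+\pi\delta_y$. Then $H(Q_n,P_0)^2\le2\pi=\varepsilon_n^2$, $\pi y\to0$, and $\varepsilon_ny\to\infty$. No observation is trimmed.

If $N$ observations equal $y$, the sample mean is $yN/n+O_p(n^{-1/2})=o_p(1)$. With probability tending to one it lies in $\Theta$. It then equals $T_n$, because it is the only $\theta$ for which $\mathbb P_n$ is at distance zero from $\{P\ll\mathbb P_n:Pg_\theta=0\}$.

The Paley–Zygmund inequality gives $\Pr(N\ge n\pi/2)\ge n\pi/\{4(1+n\pi)\}$, which is bounded away from zero. On that event $yN/(ns)\ge y\varepsilon_n^2/(4s)\to\infty$, since $s=O(\varepsilon_n)$. The lower limit in the proposition is therefore at least $cb$ for every $b$. ∎

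### A.1.5. Proof of Theorem 4.1

Every $P\in\mathcal C$ satisfies Assumption 3.1, so sufficiency in (i) follows from Theorem 3.2 (ii). Necessity follows from (ii), because (4.1) fails at $P^*$.

To prove (ii), I accumulate perturbations at widely separated sample sizes, a device used for example by Ritov and Bickel (1990). Projecting $T_n$ onto $\Theta$ reduces every risk involved, so assume $|T_n|\le1$. The laws with a finite mean form a complete metric space under

$$\|P-P'\|=\int(1+|x|)\,d|P-P'|.$$

For each $n$, the function $F_n(P)=nE_P(T_n-\theta_P)^2$ is continuous on this space.

*Step 1: one perturbation.* Fix a finitely supported $P\in\mathcal C$ and positive numbers $v,\gamma,u$. Write $\sigma=\sigma_P$. For large $y$ define

$$\pi=\frac v{y^2},\qquad n=\left\lceil(\gamma y/v)^2\right\rceil,\qquad dP^y=(1-\pi)\left\{1+\frac{u(x-\theta_P)}{\sigma\sqrt n}\right\}dP+\pi\,d\delta_y.$$

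As $y\to\infty$, one has $n\pi\to\gamma^2/v$ and $\sqrt n\,\pi y\to\gamma$. The Hellinger affinity of $P^y$ and $P$ is $\sqrt{1-\pi}\,\{1-u^2/(8n)+o(1/n)\}$. Therefore

$$nH(P^y,P)^2\to\frac{u^2}4+\frac{\gamma^2}v,\qquad \sqrt n(\theta_{P^y}-\theta_P)\to u\sigma+\gamma.$$

Apply (4.1) with $r^2=u^2/4+\gamma^2/v+1$ and $Q=P^y$. Minkowski's inequality gives

$$\liminf_{y\to\infty}F_n(P^y)^{1/2}\ge\gamma+u\sigma-\sigma\left(u^2+5+4\gamma^2/v\right)^{1/2}.$$

The right side tends to $\gamma$ as $u\to\infty$. Fix $u$ so that it exceeds $\gamma-1$. Then $F_n(P^y)^{1/2}>\gamma-1$ for all large $y$. Note also that $\|P^y-P\|\to0$ as $y\to\infty$.

*Step 2: iteration.* By hypothesis there is $b\in(0,1]$ with $y^2w(y+1)\ge b$ for arbitrarily large $y$. Let $P^{(0)}$ be uniform on $\{-1,1\}$, and let $\mathcal B_0$ be the closed ball of radius $1/2$ around it.

Given $P^{(k-1)}$ and a closed ball $\mathcal B_{k-1}$ centered there, apply Step 1 with $v=b2^{-k-1}$ and $\gamma=k+1$. Choose $y_k$ with $y_k^2w(y_k+1)\ge b$, so large that the resulting law $P^{(k)}$ and sample size $n_k$ have these properties:

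- $y_k$ lies beyond the earlier atoms, $n_k\ge k$, and $F_{n_k}(P^{(k)})>k^2$;
- $P^{(k)}$ is interior to $\mathcal B_{k-1}$;
- the mass of each earlier atom changes by a factor within $2^{-k-2}$ of one.

By continuity there is a closed ball $\mathcal B_k\subset\mathcal B_{k-1}$, centered at $P^{(k)}$ and of positive radius at most $2^{-k}$, on which $F_{n_k}\ge k^2$.

To continue the induction, $P^{(k)}$ must belong to $\mathcal C$. Its mean lies in $[-1/2,1/2]$. Its masses at $\pm1$ are at least $3/8$, and its mass at $y_j$ is at most

$$b2^{-j}/y_j^2\le2^{-j}w(y_j+1).$$

Its variance is thus positive and its second moment is at most $2$. For $t\ge2$ and $\theta\in\Theta$,

$$P^{(k)}(|x-\theta|>t)\le\sum_{j:\,y_j+1>t}2^{-j}w(y_j+1)\le w(t).$$

For $t<2$ one has $Aw(t)\ge1$. Hence $P^{(k)}\in\mathcal C$.

The sequence converges to a law $P^*\in\bigcap_k\mathcal B_k$, which obeys the same bounds and so belongs to $\mathcal C$. Finally, $F_{n_k}(P^*)\ge k^2$ for every $k$. ∎

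## A.2 Auxiliary Lemmas

**Lemma A.1.** *Let $P,Q$ be probability measures and let $f$ be vector valued and square integrable under both.*

**(i):** *$|Qf-Pf|\le H(P,Q)(\|f\|_P+\|f\|_Q)$.*

**(ii):** *If $|f|\le L$, then $\big|\|f\|_Q-\|f\|_P\big|\le LH(P,Q)$.*

**(iii):** *If $|f|\le L$ and the sample is drawn from $Q$, then $\|(\mathbb P_n-Q)f\|_k\le C_k(\|f\|_Q\,n^{-1/2}+L/n)$, where $C_k$ depends only on $k$ and the dimension.*

**Proof.** For (i), factor $dQ-dP=(dQ^{1/2}-dP^{1/2})(dQ^{1/2}+dP^{1/2})$ and use the Cauchy–Schwarz inequality. Part (ii) is the triangle inequality for $|f|dQ^{1/2}$ and $|f|dP^{1/2}$. Part (iii) follows by integrating Bernstein's inequality for each coordinate. ∎

In Lemmas A.2–A.5, Assumptions 3.1 and 3.2 are in force, and the sample is drawn from $Q=Q_n$ with $H:=H(Q,P_0)\le Cs$.

**Lemma A.2.** *For each $\theta\in\Theta$ there is a variable $U_\theta\ge0$, with $\|U_\theta\|_k\le C_k$ for all $k$, such that*

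$$\left|\hat g(\theta)-\mathbb P_n[g_\theta]_M\right|\le a\left(Cs+n^{-1/2}U_\theta\right).$$

*Moreover $|P_0[g_\theta]_M-\mu(\theta)|\le as$.*

**Proof.** Let $S_n(t)$, $S_Q(t)$ and $S_0(t)$ be the probabilities of $\{|g_\theta|>t\}$ under $\mathbb P_n$, $Q$ and $P_0$. The last assertion follows from $|P_0[g_\theta]_M-\mu(\theta)|\le\int_M^\infty S_0$ and (A.1).

Let $y_1\ge\dots\ge y_n$ be the ordered values of $|g(x_i,\theta)|$. Capping preserves the direction of a vector, so

$$\left|\hat g(\theta)-\mathbb P_n[g_\theta]_M\right|\le\frac1n\sum_j|y_j\wedge c_j-y_j\wedge M|=\int_0^\infty\frac1n\sum_j\big|\mathbb I\{y_j\wedge c_j>t\}-\mathbb I\{y_j\wedge M>t\}\big|\,dt.$$

Here $y_j>t$ if and only if $j\le nS_n(t)$. Except at finitely many $t$, $c_j>t$ if and only if $j\le2nA_nw(t)$. For $t<M$ the sum therefore counts the indices with $2nA_nw(t)<j\le nS_n(t)$. For $t\ge M$ it is at most $2nA_nw(t)$. Since $S_0\le A_nw$, the integral is at most

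$$\frac Mn+\int_0^M(S_n-2S_0)_+\,dt+2as.$$

Lemma A.1 (ii), applied to an indicator, gives $S_Q\le(S_0^{1/2}+H)^2\le\frac32S_0+3H^2$. Hence

$$(S_n-2S_0)_+\le\left(S_n-\tfrac43S_Q\right)_++4H^2.$$

The variable $nS_n(t)$ is binomial, and $e^{1/2}-1<2/3$. Thus

$$E\exp\left\{\tfrac n2\left(S_n-\tfrac43S_Q\right)\right\}\le\exp\left\{nS_Q\left(e^{1/2}-1-\tfrac23\right)\right\}\le1,$$

so that $\|(S_n-\frac43S_Q)_+\|_k\le C_k/n$ for every $t$. By Minkowski's integral inequality, the integral of this term over $[0,M]$ has $L^k$ norm at most $C_kM/n\le C_kan^{-1/2}$. The nonrandom terms add up to $M/n+4MH^2+2as\le Cas$. ∎

**Lemma A.3.** *$Z_n=O_E(s)$, and there is $U_n=O_E(1)$ such that, for all $v\in V_n$,*

$$|\hat g(v)-\mu(v)-Z_n|\le U_n\,(d(v)+a)\,\{s(s+|v-\theta_0|)\}^{1/2}.$$

**Proof.** Lemma A.1 (ii) gives $\|[g_0]_M\|_Q\le\|g_0\|_{P_0}+Ca$. Parts (i) and (iii) then yield $Z_n=O_E(s)$.

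Let $f_v=[g_v]_M-[g_0]_M$. Then $|f_v|\le2M$, $\|f_v\|_{P_0}\le d(v)$, and $\|f_v\|_Q\le d(v)+Ca$. Decompose

$$\hat g(v)-\mu(v)-Z_n=\{\hat g(v)-\mathbb P_n[g_v]_M\}+(\mathbb P_n-Q)f_v+(Q-P_0)f_v+\{P_0[g_v]_M-\mu(v)\}.$$

By Lemmas A.1 and A.2 and by $M/n\le an^{-1/2}$, the norm of the sum is at most

$$(d(v)+a)\left(Cs+n^{-1/2}U_v'\right),\qquad \|U_v'\|_k\le C_k.$$

Put $U^*=\max_{v\in V_n}U_v'\,(1+\sqrt n|v-\theta_0|)^{-1/2}$. For $k>2p$,

$$E(U^*)^k\le C_k^k\sum_{z\in\mathbb Z^p}\left(1+|z-\sqrt n\,\theta_0|\right)^{-k/2},$$

which is bounded in $n$. Hence $U^*=O_E(1)$. Since $n^{-1/2}\le s$,

$$n^{-1/2}\left(1+\sqrt n|v-\theta_0|\right)^{1/2}\le\{s(s+|v-\theta_0|)\}^{1/2}.$$

Take $U_n=C+U^*$. ∎

**Lemma A.4.**

**(i):** *There is $W_n=O_E(s)$ such that $|\theta-\theta_0|\le C|\bar g(\theta)|+W_n$ for all $\theta\in\Theta_n$.*

**(ii):** *For each fixed $R$, $\ \sup_{|\theta-\theta_0|\le Rs}|\bar g(\theta)-G(\theta-\theta_0)-Z_n|=o_p(s)$.*

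**Proof.** Let $\bar\mu$ be the interpolation of $\mu$. Interpolation at $\theta$ takes a convex combination of values at vertices within $\sqrt{p/n}$ of $\theta$, and it reproduces affine functions. Differentiability therefore gives

$$\bar\mu(\theta)=G(\theta-\theta_0)+o\left(|\theta-\theta_0|+n^{-1/2}\right)\quad\text{as }\theta\to\theta_0\text{ and }n\to\infty.\tag{A.6}$$

Part (ii) follows from (A.6) and Lemma A.3, because $d(v)+a\to0$ uniformly over the vertices involved.

Uniform continuity of $\mu$ gives $\sup_{\Theta_n}|\bar\mu-\mu|\to0$. Use this outside a small fixed neighborhood of $\theta_0$, and (A.6) inside it, to obtain $|\bar\mu(\theta)|\ge c|\theta-\theta_0|-s$ on $\Theta_n$. Since $d$ is bounded, Lemma A.3 yields

$$c|\theta-\theta_0|\le|\bar g(\theta)|+|Z_n|+s+CU_n\{s(s+|\theta-\theta_0|)\}^{1/2}.$$

The last term is at most $\frac c2(s+|\theta-\theta_0|)+C^2U_n^2s/(2c)$. Rearranging proves (i). ∎

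**Lemma A.5.** *$\min_{\Theta_n}|\bar g|_\Omega=O_E(s)$. There are events $\mathcal E_n$, with $\Pr(\mathcal E_n^c)=O(s^k)$ for every $k$, on which $\hat\Omega$ is nonsingular and*

$$|\bar g(\hat\theta)|_\Omega\le\min_{\Theta_n}|\bar g|_\Omega+o_E(s).$$

**Proof.** At a vertex nearest to $\theta_0$, Lemma A.3 gives $\hat g=O_E(s)$. Hence $\hat\delta=O_E(s)$. Since $\bar g(\tilde\theta)=\hat g(\tilde\theta)$, one has $\min_{\Theta_n}|\bar g|_\Omega\le C\hat\delta$, and Lemma A.4 (i) gives $\tilde\theta-\theta_0=O_E(s)$.

Define $\Omega_n(v,L)=\mathbb P_n[g_v]_L[g_v]_L'$. This matrix is nondecreasing in $L$ in the semidefinite order. Let $L_-=s^{-1/8}$ and $L_+=s^{-1/2}$. Consider $L\in\{L_-,L_+\}$ and vertices with $|v-\theta_0|\le s^{1/2}$. For unit vectors $b$, Lemma A.1 (ii) gives

$$\big|\|b'[g_v]_L\|_Q-\|b'g_0\|_{P_0}\big|\le LH+d(v)+\|[g_0]_L-g_0\|_{P_0}\to0$$

uniformly. Thus $E\,\Omega_n(v,L)\to\Omega$ uniformly.

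Since $L\le n^{1/4}$, each entry of $[g_v]_L[g_v]_L'$ is bounded by $n^{1/2}$ and has $L^2(Q)$ norm at most $Cn^{1/4}$. Lemma A.1 (iii) gives $\|\Omega_n(v,L)-E\,\Omega_n(v,L)\|_k\le C_kn^{-1/4}$. There are $O(n^{p/2})$ vertices, so the probability that any of these deviations exceeds $n^{-1/8}$ is $O(n^{p/2-k/8})$ for every $k$.

By Markov's inequality and $n^{-1/2}\le s$, there are therefore constants $\eta_n\to0$ such that the event

$$\mathcal E_n=\left\{\hat\delta\le s^{1/2},\ \ |\tilde\theta-\theta_0|\le s^{1/2},\ \ \|\Omega_n(\tilde\theta,L_\pm)-\Omega\|_{\rm op}\le\eta_n\right\}$$

satisfies $\Pr(\mathcal E_n^c)=O(s^k)$ for every $k$. On $\mathcal E_n$ one has $\hat L\ge L_-$, and hence $\hat\Omega\ge\Omega-\eta_nI\ge\Omega/2$. There are two cases.

If $\hat\delta\ge s^2$, then $\hat L\le L_+$, so also $\hat\Omega\le\Omega+\eta_nI$. The minimizing property of $\hat\theta$ gives

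$$|\bar g(\hat\theta)|_\Omega\le(1+C\eta_n)\min_{\Theta_n}|\bar g|_\Omega\le\min_{\Theta_n}|\bar g|_\Omega+C\eta_n\hat\delta.$$

If $\hat\delta<s^2$, the matrix $\hat\Omega$ may be inaccurate, but the first step has almost solved the moment equations. From $\Omega/2\le\hat\Omega\le\hat L^2I$,

$$|\bar g(\hat\theta)|^2\le\hat L^2\,\bar g(\hat\theta)'\hat\Omega^{-1}\bar g(\hat\theta)\le\hat L^2\,\hat g(\tilde\theta)'\hat\Omega^{-1}\hat g(\tilde\theta)\le C\hat\delta^{3/2}\le Cs^3.$$

In both cases the excess over the minimum is at most $C\eta_n\hat\delta+Cs^{3/2}=o_E(s)$. ∎

**Lemma A.6.** *Let Assumption 3.1 hold. For each large $L$ there are laws $\Pi_t$, defined for $t$ near $0\in\mathbb R^p$, with $\Pi_0=P_0$, $\Pi_t\le2P_0$ and $\Pi_tg_{\theta_0+t}=0$. The family is differentiable in quadratic mean at $0$, its information $J_L$ tends to $\Sigma$ as $L\to\infty$, and*

$$H(\Pi_t,\Pi_u)=\tfrac12\{(t-u)'J_L(t-u)\}^{1/2}+o(|t|+|u|).$$

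**Proof.** This is a version of the submodel (A.4) of KOE with a fixed truncation level. Put $h=[g_0]_L-P_0[g_0]_L$ and $\Gamma(\theta)=P_0g_\theta h'$. As $L\to\infty$, both $\Gamma(\theta_0)$ and $P_0hh'$ tend to $\Omega$. By Assumption 3.1 (ii), $\Gamma$ is continuous at $\theta_0$. For large $L$ and small $t$ one can therefore define

$$\zeta_t=-\Gamma(\theta_0+t)^{-1}\mu(\theta_0+t),\qquad d\Pi_t=(1+\zeta_t'h)\,dP_0.$$

The function $h$ is bounded with mean zero, and $\zeta_t=-\Gamma(\theta_0)^{-1}Gt+o(|t|)$. For small $t$, $\Pi_t$ is thus a probability measure bounded by $2P_0$. It satisfies

$$\Pi_tg_{\theta_0+t}=\mu(\theta_0+t)+\Gamma(\theta_0+t)\zeta_t=0.$$

With $S=-G'\{\Gamma(\theta_0)'\}^{-1}h$, one has $(1+\zeta_t'h)^{1/2}=1+\frac12t'S+o(|t|)$ uniformly in $x$. This gives differentiability in quadratic mean and the formula for $H$, with $J_L=P_0SS'\to G'\Omega^{-1}G=\Sigma$. ∎
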